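# The Lipschitz Cost of Maximum Entropy Manifold Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy manifold exploration fine-tunes a diffusion model towards the uniform distribution on its own support. Existing guarantees assume that the fine-tuned model can represent the distributions involved. We ask how irregular that model must be. We consider ODE samplers in $\mathbb R^d$ started from a Gaussian truncated at a radius of order $\sqrt d$, and call the time-integrated Lipschitz constant of the velocity the *budget*. Let the pre-trained model be any model of budget at most $L\ge1$, and let the fine-tuned model have budget $M\ge L$ and stay inside the pre-trained support. We prove that the worst-case entropy gap is

$$(2dL-M)_+\pm O(L+d\log d).$$

Hence, when $d\to\infty$ and $L/\log d\to\infty$, exploration multiplies the required budget by $(2+o(1))d$ in the worst case. The lower bound comes from a model whose support has almost all of its volume in an exponentially thin cap. In total variation, it extends to a single regularized fine-tuning step, and to fine-tuned models with exact scores and unrestricted support. In contrast, if the pre-trained terminal score is exact and polynomially bounded, a budget of $O(L+\log d)$ gives a gap of at most one nat.

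## 1. Introduction

De Santi et al. (2025) propose to explore with a diffusion model by maximizing entropy over the set $\Omega$ of points that the pre-trained model can generate. They show that $\Omega$ is compact for an ODE sampler with a Lipschitz score and truncated Gaussian noise. Their algorithm, S-MEME, is a mirror descent scheme. It reaches the uniform distribution on $\Omega$ in one step under exact oracles, and they give an asymptotic guarantee for inexact oracles whose errors decay.

These results are statements about probability measures, while a solver has to return a model. The only regularity imposed on the pre-trained model is a Lipschitz bound, so we ask:

> *How much larger must the Lipschitz constant of a model be in order to explore the support of another?*

A volume count suggests a constant factor. A flow of budget $M$ can change volumes by $e^{dM}$, and the uniform density differs from the pre-trained density by a factor $e^{O(dL)}$. By this count, each unit of budget should provide about $d$ nats of entropy. We show that for $L\gg\log d$ each unit lowers the worst-case gap by only one nat, to leading order.

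**Our approach.** We add a budget constraint to the exploration problem (Section 3). For every pre-trained model, we show that the entropy attainable with budget $M$ is governed by the volume of $\Omega$ after a boundary layer of thickness about $e^{-M}$ has been removed (Section 4). We then construct a model that places almost all of its volume in as thin a layer as its budget allows (Section 5). Together these give matching bounds (Section 6).

**Our contributions.** In the setting of Section 2, we provide:

- A characterization of the best entropy attainable inside $\Omega$, for every pre-trained model, up to $\varepsilon$ nats and a shift of $O(L+\log(d/\varepsilon))$ in the budget (Theorem 4.1).
- For $L\ge C\log d$, a model of budget $L$ whose support has all but an $e^{-d}$ fraction of its volume within $e^{-2dL+O(L+d\log d)}$ of a supporting hyperplane (Theorem 5.1).
- A worst-case lower bound of $2\gamma dL-O(L+d\log d)$ on the budget needed to approximate one S-MEME step of size $\gamma$. It applies to models supported in $\Omega$ and to models with exact scores (Theorem 6.1).
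- The worst-case entropy gap $(2dL-M)_+$, up to $O(L+d\log d)$ (Theorem 6.2).

## 2. Background and Notation

**General notation.** Throughout, $d\ge2$. We write $|E|$ for Lebesgue measure, $\mathcal H$ for differential entropy in nats, and $a_+=\max(a,0)$. We identify measures with their densities. The letter $C$ and the notation $O(\cdot)$ refer to universal constants, which may change between statements.

**Noise distribution.** Fix $R\in[\sqrt d,2\sqrt d]$. Let $B$ be the closed centered ball of radius $R$, and let $\mu$ be the standard Gaussian conditioned on $B$. Since $R^2/2\le2d$ and $\mu$ is radially decreasing,

$$e^{-2d}\le |B|\,\mu(x)\le e^{2d}\quad(x\in B),\qquad \mu\big((1-a)B\big)\ge1-da\quad(0\le a\le1).\tag{1}$$

**Policies and budgets.** A *policy* $\pi$ is a Borel velocity field $v:[0,T]\times\mathbb R^d\to\mathbb R^d$ with $\sup_t(|v_t(0)|+\operatorname{Lip}v_t)<\infty$. Its flow map $\Phi^\pi$ sends $X_0$ to $X_T$ along $\dot X_t=v_t(X_t)$, and its terminal law is $p^\pi=\Phi^\pi_\#\mu$. For the variance-preserving sampler with score model $s$, we have $v_t(x)=x+s(x,T-t)$. The *budget* of $\pi$ is

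$$\Lambda(\pi)=\int_0^T\operatorname{Lip}(v_t)\,dt .$$

We say that a map has budget at most $M$ if it is the flow map of a policy with $\Lambda\le M$.

Budgets are invariant under time changes and under conjugation by similarities, and they add when policies are concatenated. By Grönwall's inequality, $\Phi^\pi$ is a homeomorphism of $\mathbb R^d$, and both it and its inverse are $e^{\Lambda(\pi)}$-Lipschitz.

**Models with exact scores.** For any probability measure $q$ on $\mathbb R^d$, let $q_t$ be the law at time $t$ of $dX_t=-X_t\,dt+\sqrt2\,dW_t$ with $X_0\sim q$. Set

$$\Lambda_{\rm ex}(q)=\int_0^1\operatorname{Lip}\big(x\mapsto x+\nabla\log q_t(x)\big)\,dt .$$

This is a lower bound on the budget of the exact probability flow of $q$ over any horizon $T\ge1$.

## 3. Problem Setting: Exploration on a Lipschitz Budget

Let $\pi^{pre}$ have budget at most $L$, where $L\ge1$. Write $\Phi$ for its flow map, $p^{pre}$ for its terminal law, and $\Omega=\Phi(B)$ for its support. Then

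$$|\Omega|\le e^{dL}|B|,\qquad e^{-dL-2d}\le|B|\,p^{pre}\le e^{dL+2d}\quad\text{a.e. on }\Omega.\tag{2}$$

Following De Santi et al. (2025), a policy is *feasible* if $p^\pi$ is supported in $\Omega$. No feasible policy has entropy above $\log|\Omega|$.

> **Entropy gap at budget $M\ge L$**
> $$\operatorname{Gap}(\pi^{pre},M)=\log|\Omega|-\sup\{\mathcal H(p^\pi):\pi\text{ feasible},\ \Lambda(\pi)\le M\},$$
> $$\operatorname{Gap}_d(L,M)=\sup\{\operatorname{Gap}(\pi^{pre},M):\Lambda(\pi^{pre})\le L\}.$$

The gap is the infimum of the KL divergence from an admissible model to the uniform distribution on $\Omega$. It places no limit on computation or on access to $\pi^{pre}$, so a lower bound applies to every algorithm.

We also consider the ideal iterates of S-MEME. A step of size $\gamma\in(0,1]$ maximizes $\mathbb E_q[-\log p^{pre}]-\gamma^{-1}D_{KL}(q,p^{pre})$ over $q$. By the Gibbs variational principle, its solution is

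$$p_\gamma\propto(p^{pre})^{1-\gamma}\,\mathbf 1_\Omega .$$

Thus $p_1$ is the optimum, and steps $\gamma_1,\dots,\gamma_k\in(0,1]$ produce $p_{\gamma'}$ with $1-\gamma'=\prod_j(1-\gamma_j)$.

## 4. A Principle for Budgeted Exploration

Let $\Omega_\delta=\Phi((1-\delta)B)$ be the support obtained by shrinking the truncation radius. The volumes of these sets determine what each budget can achieve.

> **Theorem 4.1 (Entropy at a given budget).** Let $0<\delta\le1/(2d)$ and $0<\varepsilon\le1/2$, and put $\Delta=C(L+\log(d/\varepsilon))$. For every pre-trained policy of budget at most $L$:
>
> (a) Some feasible policy of budget at most $\log(1/\delta)+\Delta$ has entropy at least $\log|\Omega_\delta|-\varepsilon$.
>
> (b) Every feasible policy of budget at most $\log(1/\delta)-\Delta$ has entropy at most $\log|\Omega_\delta|+\varepsilon$.

The proof is in Appendix A. Part (b) holds because a flow of budget $M$ keeps most samples at distance about $e^{-M}$ or more from the boundary of its support. Part (a) precomposes a smoothed pre-trained flow with a regularized optimal transport map of the ball. In particular, bottlenecks and the number of modes contribute only to $\Delta$.

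Comparing volumes in $B$ gives $|\Omega\setminus\Omega_\delta|\le e^{dL}d\delta|B|$ and $|\Omega_\delta|\ge e^{-dL}|B|/2$. Therefore

$$\log\frac{|\Omega|}{|\Omega_\delta|}\le\log\big(1+2d\delta e^{2dL}\big),\qquad 0<\delta\le\frac1{2d}.\tag{3}$$

Under the exact terminal score assumption in Section 5 of De Santi et al. (2025), a bound on that score gives a much better estimate.

**Corollary 4.2 (Exact terminal score).** *Suppose that $\log p^{pre}$ is $C^1$ in the interior of $\Omega$, with $|\nabla\log p^{pre}|\le\Gamma$ there. Then $\operatorname{Gap}(\pi^{pre},M)\le\varepsilon$ whenever $0<\varepsilon\le1/2$ and $M\ge C\big(L+\log(d(1+\Gamma)/\varepsilon)\big)$.*

For a general Lipschitz score, the next section shows that (3) is essentially attained.

## 5. Construction: Hiding the Volume in a Thin Cap

From now on, write $\mathcal E=L+d\log d$. Let $y^*=\max_{y\in\Omega}y_d$, and define the cap of width $w$ by

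$$\Sigma_w=\{y\in\Omega:y_d>y^*-w\}.$$

> **Theorem 5.1 (Hidden volume).** Let $L\ge C\log d$ and $e^{-4dL}\le w\le1$. There is a policy of budget at most $L$, with velocity $C^\infty$ in space, whose support satisfies
> $$|\Sigma_w|\ge w\,e^{dL-C\mathcal E}|B|,\qquad|\Omega\setminus\Sigma_w|\le e^{-dL+C\mathcal E}|B| .$$

For the ball itself, a constant fraction of the volume lies outside a boundary layer of relative thickness $1/d$. In Theorem 5.1, a cap of width $e^{-2dL+O(\mathcal E)}$ can hold all but an $e^{-d}$ fraction.

The construction, given in Appendix B, has two stages.

**Carving.** We flatten the top of the ball and cut narrow grooves along dyadic grids. Grooves on the grid of spacing $2^{-k}$ have depth about $2^{-k}$. What remains is a tree of columns whose tips cover a large part of the flat top. This stage costs only $O(\log(dL))$.

**Spreading.** We move the columns apart at rate $1$ while each column contracts about its own axis at rate $1$. Only the tips expand. The grooves absorb the difference, and they lie outside the support. All generations move simultaneously, and the stretching rate at any point is controlled by at most two of them. The cost therefore does not accumulate over generations.

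## 6. Limits of Manifold Exploration

> **Theorem 6.1 (Lower bound).** Let $L\ge1$, $\gamma\in(0,1]$ and $0\le M\le2\gamma dL-C\mathcal E$. There is a pre-trained policy of budget at most $L$, with velocity $C^\infty$ in space, for which the following hold.
>
> (a) Every feasible policy $\pi$ of budget at most $M$ satisfies
> $$\log|\Omega|-\mathcal H(p^\pi)\ge2dL-M-C\mathcal E,\qquad\mathcal H(p^\pi)\le\mathcal H(p^{pre})+C\mathcal E .$$
>
> (b) There is an open slab $O$ with $p_{\gamma'}(O)\ge1-e^{-d}$ for all $\gamma'\in[\gamma,1]$. Moreover, $q(O)\le e^{-d}$ if $q$ is the terminal law of a feasible policy of budget at most $M$, or if $q$ is any probability measure with $\Lambda_{\rm ex}(q)\le M$.

Suppose that a fine-tuning solver always returns a model of one of the two kinds in (b). On this instance, all its outputs are at total variation distance at least $1-2e^{-d}$ from the optimum. The same holds for every ideal iterate of S-MEME started with step size $\gamma$. Since $O$ is open, the outputs cannot converge even weakly to the optimum. The conclusion of the convergence theorem in Section 7 of De Santi et al. (2025) is therefore out of reach for such a solver, for any number of rounds.

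Combining Theorems 4.1 and 6.1 gives the main result.

> **Theorem 6.2 (Worst-case gap).** For all $d\ge2$ and $M\ge L\ge1$,
> $$\big|\operatorname{Gap}_d(L,M)-(2dL-M)_+\big|\le C(L+d\log d).$$
> Moreover, for $0<\varepsilon\le1/2$, we have $\operatorname{Gap}_d(L,M)\le\varepsilon$ whenever $M\ge2dL+C(L+\log(d/\varepsilon))$.

When $d\to\infty$ and $L/\log d\to\infty$, the least budget that guarantees a gap of at most one nat is thus $(2+o(1))dL$. The lower bound already applies to scores with a constant Lipschitz bound over a logarithmic horizon.

**Corollary 6.3 (Lipschitz scores).** *Consider the variance-preserving ODE sampler with $d\ge C$ and $T\ge C\log d$. There is a pre-trained score, $3$-Lipschitz at all times, such that every feasible model with a $(d-1)$-Lipschitz score and the same horizon has entropy at most $\log|\Omega|-dT/2$.*

The proofs are in Appendix C.

**Remark (Scope).** Theorem 6.2 does not determine the gap when $L=O(\log d)$. The hard pre-trained model has a Lipschitz score, which we do not claim is the exact score of its own marginals. The lower bounds do not cover fine-tuned models that both leave $\Omega$ and have inexact scores. The upper bounds are existence statements and do not provide an efficient algorithm.

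## 7. Related Work

**Maximum entropy exploration.** Hazan et al. (2019) study state entropy maximization in reinforcement learning, and De Santi et al. (2025) formulate it on the support of a diffusion model. De Santi et al. (2026) add verifier constraints and move the objective to noised states, in response to the divergence of the terminal score. These analyses are relative to optimization oracles. Our results quantify the regularity of the policies that an oracle for the original problem must return.

**Lower bounds for Lipschitz generators.** The closest earlier results are expressivity bounds for normalizing flows. Cornish et al. (2020) treat supports that are not homeomorphic, and Salmona et al. (2022) treat separated modes. Verine et al. (2022) use sets of unusually high or low density, and Tam et al. (2026) study tails and modal structure. Here the support is homeomorphic to a ball. The target density is at most $e^{dL}/|B|$, so a comparison of maximal densities gives nothing beyond $M=L+O(1)$. Theorem 6.1 reaches $(2-o(1))dL$ for $d\to\infty$ and $L\gg\log d$, and Theorem 6.2 shows that this is optimal.

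**Regularity of flow maps.** Kim and Milman (2012) and Stéphanovitch (2026) bound Lipschitz constants of diffusion flows under structural assumptions on the target. Iske and Schönlieb (2026) prove that bi-Lipschitz diffusion flows approximate every density in $L^1$ when the constants may depend on the accuracy. Theorem 4.1(a) gives an explicit budget and respects the support constraint. Its transport step combines Brenier's map (1991), McCann's interpolation (1997) and Moreau–Yosida regularization (Moreau, 1965). Paty et al. (2020) also use smooth, strongly convex Brenier potentials as regularized transports.

**Bi-Lipschitz geometry.** Burago and Kleiner (1998) and McMullen (1998) construct densities that are not Jacobians of bi-Lipschitz maps, and Basu et al. (2014) study bi-Lipschitz expansion of planar sets. Those works fix the dimension. Branching towards a Cantor set of positive measure is a classical way to build domains with large boundaries; see Osgood (1903) and Väisälä (1989). Our construction uses finitely many generations of this idea and realizes them by a flow with the optimal leading constant.

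## 8. Conclusion

For Lipschitz ODE samplers with truncated Gaussian noise, the cost of exploration inside the pre-trained support is governed by how close its volume lies to its boundary. An exact, polynomially bounded terminal score keeps the budget needed for a one-nat gap at $O(L+\log d)$. Without that assumption, the worst case is $(2+o(1))dL$ when $d\to\infty$ and $L\gg\log d$. A guarantee that keeps the fine-tuned model about as regular as the pre-trained one therefore needs a further assumption or a different objective.

## References

- R. Basu, V. Sidoravicius, A. Sly. Bi-Lipschitz expansion of measurable sets. arXiv:1411.5673, 2014.
- Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.
- D. Burago, B. Kleiner. Separated nets in Euclidean space and Jacobians of biLipschitz maps. *Geom. Funct. Anal.*, 1998.
- R. Cornish, A. Caterini, G. Deligiannidis, A. Doucet. Relaxing bijectivity constraints with continuously indexed normalising flows. *ICML*, 2020.
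- R. De Santi, M. Vlastelica, Y.-P. Hsieh, Z. Shen, N. He, A. Krause. Provable maximum entropy manifold exploration via diffusion models. *ICML*, 2025. arXiv:2506.15385.
- R. De Santi, K. Protopapas, Y.-P. Hsieh, A. Krause. Verifier-constrained flow expansion for discovery beyond the data. arXiv:2602.15984, 2026.
- E. Hazan, S. Kakade, K. Singh, A. Van Soest. Provably efficient maximum entropy exploration. *ICML*, 2019.
- M. Iske, C.-B. Schönlieb. Expressivity of bi-Lipschitz normalizing flows: a score-based diffusion perspective. arXiv:2605.06172, 2026.
- Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.
- R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.
- C. McMullen. Lipschitz maps and nets in Euclidean space. *Geom. Funct. Anal.*, 1998.
- J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 1965.
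- W. Osgood. A Jordan curve of positive area. *Trans. Amer. Math. Soc.*, 1903.
- F.-P. Paty, A. d'Aspremont, M. Cuturi. Regularity as regularization: smooth and strongly convex Brenier potentials in optimal transport. *AISTATS*, 2020.
- A. Salmona, V. De Bortoli, J. Delon, A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.
- A. Stéphanovitch. Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.
- E. Tam, Q. Liu, B. Engelhardt, R. Bai. Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484, 2026.
- J. Väisälä. Quasiconformal maps and positive boundary measure. *Analysis*, 1989.
- A. Verine, B. Negrevergne, Y. Chevaleyre, F. Rossi. On the expressivity of bi-Lipschitz normalizing flows. *ACML*, 2022. arXiv:2107.07232.

## Appendix A. Proofs for Section 4

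We use the following standard bound. Suppose that a density $q$ is supported on disjoint sets $E_0,E_1$ and gives mass $\alpha$ to $E_1$. With $\mathsf h$ the binary entropy,

$$\mathcal H(q)\le \mathsf h(\alpha)+(1-\alpha)\log|E_0|+\alpha\log|E_1|.\tag{4}$$

### A.1 Three lemmas

**Lemma A.1 (Samples avoid the boundary).** *Let $\Psi$ be a homeomorphism of $\mathbb R^d$ with an $e^M$-Lipschitz inverse, and let $X\sim\mu$. With probability at least $1-dwe^M/R$, the set $\Psi(B)$ contains the closed ball of radius $w$ about $\Psi(X)$.*

*Proof.* Put $a=we^M/R$. We may assume $a\le1$. If $X\in(1-a)B$ and $|y-\Psi(X)|\le w$, then $|\Psi^{-1}(y)-X|\le aR$, so $\Psi^{-1}(y)\in B$. Now apply (1). ∎

**Lemma A.2 (Smoothing).** *Let $v$ have budget at most $L$ and flow map $\Phi$. Let $\tilde v_t=v_t*\mathcal N(0,\tau^2I)$ have flow map $\tilde\Phi$. Then $\tilde v$ has budget at most $L$, and both $\tilde\Phi^{-1}\Phi$ and $\Phi^{-1}\tilde\Phi$ move points by at most $\tau\sqrt d\,e^{2L}$. The function $\log\det\nabla\tilde\Phi$ is bounded by $dL$ in absolute value and is $(dLe^L/\tau)$-Lipschitz.*

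*Proof.* Write $\ell(t)=\operatorname{Lip}(v_t)$. Then $\operatorname{Lip}(\tilde v_t)\le\ell(t)$ and $|\tilde v_t-v_t|\le\ell(t)\tau\sqrt d$. Grönwall's inequality gives $|\tilde\Phi-\Phi|\le\tau\sqrt d\,e^L$. Both inverses are $e^L$-Lipschitz, which proves the displacement bound.

Since $|\operatorname{div}v_t|\le d\ell(t)$, its Gaussian convolution is bounded by $d\ell(t)$ and is $(d\ell(t)/\tau)$-Lipschitz. The last claim follows from Liouville's formula $\log\det\nabla\tilde\Phi(x)=\int_0^T\operatorname{div}\tilde v_t(\tilde\Phi_t(x))\,dt$, where each intermediate flow map $\tilde\Phi_t$ is $e^L$-Lipschitz. ∎

**Lemma A.3 (Gibbs optimization in the ball).** *Let $F:\mathbb R^d\to\mathbb R$ be $G$-Lipschitz with $|F|\le A$, where $A,G\ge1$, and let $0<\varepsilon\le1/2$. There is a map $S$ with $S(B)\subset B$ and budget at most $\log G+C\log\big(dA\log(eG)/\varepsilon\big)$ such that*

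$$\mathcal H(S_\#\mu)+\mathbb E_{S_\#\mu}F\ge\log\int_Be^F-\varepsilon .$$

*Proof.* Set

$$h=\frac{\varepsilon}{24dG},\qquad A'=d\log\frac1h+2A+2d,\qquad r=\frac{\varepsilon^2}{320\,dA'} .$$

Let $\mathcal Z=\int_Be^F$ and $\nu=e^F\mathbf 1_B/\mathcal Z$.

**The map.** By Brenier's theorem, a compactly supported probability density can be pushed to any compactly supported probability measure by the gradient of a convex function. Choose such a function $\psi$ with $(\nabla\psi)_\#\mu=\nu$. Replacing $\psi$ by $\sup_{u\in B}(\langle\cdot,u\rangle-\psi^*(u))$, we may assume that it is finite and that all its subgradients lie in $B$.

Let $U$ be the gradient of the convex conjugate of $(1-r)\psi^*+r|\cdot|^2/2$. The latter function is $r$-strongly convex with domain in $B$. Hence $U$ is $(1/r)$-Lipschitz and takes values in $B$. It is characterized by

$$y=(1-r)V(y)+rU(y),\qquad U(y)\in\partial\psi(V(y)).$$

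Monotonicity of $\partial\psi$ shows that $V$ is $(1-r)^{-1}$-Lipschitz. Define

$$S=(1-h)U+h\,\mathrm{id}.$$

Then $S(B)\subset B$, and $\nabla S$ is symmetric with eigenvalues in $[h,1/r]$ almost everywhere.

**Its budget.** For $t\in[0,1]$, the map $S_t=(1-t)\,\mathrm{id}+tS$ is Lipschitz and strongly monotone, so it is a bi-Lipschitz homeomorphism. The velocity $(S-\mathrm{id})\circ S_t^{-1}$ has a symmetric derivative with eigenvalues $(\lambda-1)/(1+t(\lambda-1))$, where $\lambda\in[h,1/r]$. Its Lipschitz constant is at most

$$\frac{1-h}{1-t(1-h)}+\frac{1/r-1}{1+t(1/r-1)} .$$

This integrates to $\log(1/h)+\log(1/r)$, which is within the stated budget.

**An auxiliary density.** Let $X\sim\mu$, and let $\mu'$ be the law of $Y=(1-r)X+r\nabla\psi(X)\in B$. Then $V(Y)=X$ and $U(Y)\sim\nu$. For Borel $E\subset B$, we get $\mu'(E)\le\mu(V(E))$ and $\mu'(E)\le\nu(U(E))$. By the area formula, $\mu'$ has a density, and almost everywhere on $B$,

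$$\mu'\le(1-r)^{-d}\,\mu\circ V,\qquad\mu'\le\mathcal Z^{-1}e^{F\circ U}\det\nabla U.\tag{5}$$

If $y$ and $V(y)$ both lie in $B$, then $|y-V(y)|\le2rR$, so $\mu(V(y))\le e^{2rR^2}\mu(y)$. If $V(y)\notin B$, then $\mu(V(y))=0$. Hence $g=\mu'/\mu$ satisfies $g\le e^{10dr}$ and $\mathbb E_\mu g=1$. Markov's inequality applied to $e^{10dr}-g$ gives

$$\mu\big(g<e^{-\varepsilon/4}\big)\le\frac{e^{10dr}-1}{1-e^{-\varepsilon/4}}\le\frac{160\,dr}{\varepsilon}=\frac{\varepsilon}{2A'} .\tag{6}$$

**The objective.** By a change of variables, it suffices to prove $\mathbb E_\mu W\ge-\varepsilon$, where

$$W=\log\det\nabla S+F\circ S-\log\mu-\log\mathcal Z .$$

On $B$ we have $\det\nabla S\ge e^{-2dh}\det\nabla U$ and $|S-U|\le2Rh\le4dh$. By (5),

$$W\ge\log g-6dGh=\log g-\varepsilon/4 .$$

Also $\det\nabla S\ge h^d$ and $\mathcal Z\le e^A|B|$, so (1) gives $W\ge-A'$ almost everywhere on $B$. Thus $W\ge-\varepsilon/2$ outside the event in (6), and that event contributes at least $-\varepsilon/2$ to the mean. ∎

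### A.2 Proof of Theorem 4.1

**(a)** Replace $\delta$ by $\max\{\delta,\varepsilon e^{-2dL}/(4d)\}$. By (3), this lowers $\log|\Omega_\delta|$ by at most $\varepsilon/2$.

Apply Lemma A.2 with $\tau=\delta e^{-2L}/2$, and set $\Psi(x)=\tilde\Phi((1-\delta/2)x)$. The displacement in that lemma is at most $\delta R/2$, so

$$\Omega_\delta\subset\Psi(B)\subset\Omega .$$

The map $\Psi$ has budget at most $L+1$. The function $F=\log\det\nabla\Psi$ satisfies the hypotheses of Lemma A.3 with $A=2dL$ and $G=2dLe^{3L}/\delta$. Let $S$ be the resulting map for accuracy $\varepsilon/2$. Then $\Psi\circ S$ is feasible, and

$$\mathcal H\big((\Psi\circ S)_\#\mu\big)=\mathcal H(S_\#\mu)+\mathbb E_{S_\#\mu}F\ge\log|\Psi(B)|-\frac\varepsilon2\ge\log|\Omega_\delta|-\frac\varepsilon2 .$$

The replacement of $\delta$ ensures that $\log G=O(dL+\log(d/\varepsilon))$. The total budget is therefore at most $\log(1/\delta)+O(L+\log(d/\varepsilon))$.

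**(b)** Let $\pi$ be feasible with budget $M\le\log(1/\delta)-\Delta$. The map $\Phi^{-1}\Phi^\pi$ sends $B$ into $B$ and has an $e^{L+M}$-Lipschitz inverse. Lemma A.1 with $w=\delta R$ gives

$$\alpha:=p^\pi(\Omega\setminus\Omega_\delta)\le d\delta e^{L+M}\le de^{L-\Delta}.$$

By (3) and (4),

$$\mathcal H(p^\pi)\le\log|\Omega_\delta|+\mathsf h(\alpha)+\alpha(2dL+1).$$

Since $\mathsf h(\alpha)\le2\sqrt\alpha$, the last two terms sum to at most $\varepsilon$ when the constant in $\Delta$ is large enough. ∎

### A.3 Proof of Corollary 4.2

The Jacobian of $\Phi$ agrees almost everywhere on $B$ with $J=\mu/(p^{pre}\circ\Phi)$. On the interior of $B$, which is convex, $\log J$ is $(R+\Gamma e^L)$-Lipschitz. Hence

$$|\Omega_\delta|=(1-\delta)^d\int_BJ((1-\delta)x)\,dx\ge e^{-\delta(2d+R^2+R\Gamma e^L)}|\Omega| .$$

Choose $\delta$ so that the exponent equals $-\varepsilon/2$, and apply Theorem 4.1(a) with accuracy $\varepsilon/2$. ∎

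## Appendix B. Proof for Section 5

We first record a flow version of the familiar fact that a shear can be made small by conjugating it with a diagonal matrix.

**Lemma B.1 (Triangular flows).** *Split the coordinates as $y=(y',y'')$, and let $v=(v',v'')$ be a policy in which $v'$ does not depend on $y''$. Suppose that $\partial_{y'}v'_t$ and $\partial_{y''}v''_t$ have operator norm at most $\ell(t)$, and that $\int\|\partial_{y'}v''_t\|_\infty\,dt\le N$ with $N\ge1$. Then the flow map of $v$ has budget at most $\int\ell+2\log N+1$.*

*Proof.* Let $\Psi$ be the flow map and put $D(y',y'')=(y',y''/N)$. The field $Dv_tD^{-1}$ has the same diagonal blocks, and its off-diagonal block is divided by $N$. Its flow map $D\Psi D^{-1}$ therefore has budget at most $\int\ell+1$. Both $D$ and $D^{-1}$ have budget at most $\log N$. ∎

### Proof of Theorem 5.1

Set

$$n=\lceil\log_2(Re^L/w)\rceil,\qquad\eta=\frac1{6nd^2},\qquad z_k=1-2^{-k}.$$

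Then $2\le n=O(dL)$ and $\log(1/\eta)=O(\log(dL))$.

Write points as $(x,z)\in\mathbb R^{d-1}\times\mathbb R$. After conjugating by a similarity, we may take $B$ to be the ball of radius $4$ centered at $(0,-2)$. Budgets and volume ratios are unchanged, and the cap now has width $4w/R$.

**Step 1: carving.** For $2\le k\le n$, let $\|s\|_k=2^k\operatorname{dist}(s,2^{-k}\mathbb Z)$, and define the grooves $G_k=\{s\in\mathbb R:\|s\|_k<\eta/2\}$. Put

$$\beta(x)=1-\max_{i<d,\ 2\le k\le n}2^{1-k}\min\big\{1,\ (2-2\|x_i\|_k/\eta)_+\big\}.$$

This function takes values in $[1/2,1]$ and is $(4/\eta)$-Lipschitz. It equals $1$ when $\|x_i\|_k\ge\eta$ for all $i$ and $k$, and

$$x_i\in G_k\quad\Longrightarrow\quad\beta(x)\le z_{k-1}.\tag{7}$$

Let $b(x)=\max\{1/2,\sqrt{(16-|x|^2)_+}-2\}$, which is $2$-Lipschitz, and let $\kappa=(\log b-\log\beta)_+$. Then $0\le\kappa\le\log4$ and $\operatorname{Lip}\kappa=O(1/\eta)$. Run the flow

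$$\dot x=0,\qquad\dot z=-\kappa(x)\min(z_+,2)$$

for one unit of time. It fixes the half-space $z\le0$ and multiplies each $z\in[0,2]$ by $\min\{1,\beta(x)/b(x)\}$. It therefore maps $B$ onto

$$K=\{(x,z)\in B:z\le\beta(x)\}.$$

By Lemma B.1, this map has budget $O(\log(dL))$.

Let $Q=[0,d^{-1/2}]^{d-1}$ and $\Pi=\{x\in Q:\beta(x)=1\}$. Then $\Pi\times[0,1]\subset K$. For each $k\ge2$, the set $\{s\in[0,d^{-1/2}]:\|s\|_k<\eta\}$ has length at most $2\eta(d^{-1/2}+2^{1-k})\le3\eta$. A union bound gives $|Q\setminus\Pi|\le3\eta nd^{3/2}|Q|\le|Q|/2$. Since $|B|\le4^d(2\pi e/d)^{d/2}\le17^dd^{-d/2}$, the $(d-1)$-dimensional measure of $\Pi$ satisfies

$$|\Pi|\ge e^{-4d}|B|.\tag{8}$$

**Step 2: spreading.** We define nondecreasing functions $P_1,\dots,P_{n+1}$ on $[-4,4]$ and extend them continuously by constants outside this interval. Set $P_1(s)=0$ and $P_{n+1}(s)=s$. For $2\le k\le n$, let $P_k$ be the continuous function with the following properties:

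- On $[j2^{-k},(j+1)2^{-k}]\setminus G_k$, it equals the midpoint $(j+\frac12)2^{-k}$.
- On each component of $G_k$, it is affine with slope $1/\eta$.

Thus $|P_k(s)-s|\le2^{-k-1}$ on $[-4,4]$ for $k\ge2$, and $|P_k|\le4$ everywhere.

Define $P(s,z_k)=P_k(s)$ for $1\le k\le n+1$, and interpolate linearly in $z$. Set $P=0$ for $z\le z_1$ and $P=P_{n+1}$ for $z\ge z_{n+1}$. Almost everywhere,

$$0\le\partial_sP\le1/\eta,\qquad|\partial_zP|\le16 .$$

For the second bound, the first layer has height $1/4$ and $|P_2|\le4$. Every later layer has height $2^{-k-1}$ and $|P_{k+1}-P_k|\le\frac32\,2^{-k-1}$.

For $0\le t\le\theta$, where $\theta\le L$ is chosen below, define $\Theta_t(x,z)=(X,Z)$ by

$$X_i=e^{-t}x_i+2\sinh(t)\,P(x_i,z),\qquad Z=\begin{cases}e^tz,&z\ge0,\\ e^{-t}z,&z<0.\end{cases}$$

Then $\Theta_0=\mathrm{id}$. With $p=\partial_sP(x_i,z)$, the slope of $X_i$ in $x_i$ is

$$J_t(p)=e^{-t}+2p\sinh t\ \ge\ e^{-t}.$$

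Hence each $\Theta_t$ is a triangular bi-Lipschitz homeomorphism of $\mathbb R^d$.

**Step 3: the budget.** Let $u_t=\dot\Theta_t\circ\Theta_t^{-1}$. Its last component is $|Z|$, and its $i$-th component depends only on $(X_i,Z)$. Using $J_t\cosh t-\dot J_t\sinh t=1$, and the fact that $P=0$ for $z\le1/2$, the chain rule gives almost everywhere

$$\frac{\partial u_{t,i}}{\partial X_i}=\frac{\dot J_t(p)}{J_t(p)},\qquad\left|\frac{\partial u_{t,i}}{\partial Z}\right|=\frac{2e^{-t}|\partial_zP|}{J_t(p)}\le32 .$$

The ratio $\dot J_t(p)/J_t(p)$ has derivative $2/J_t(p)^2>0$ in $p$. It equals $-1$ at $p=0$ and $1$ at $p=1$. Both diagonal blocks of $\nabla u_t$ therefore have norm at most $\ell(t)=\dot J_t(1/\eta)/J_t(1/\eta)$, and

$$\int_0^\theta\ell(t)\,dt=\log J_\theta(1/\eta)\le\theta+\log(1/\eta).$$

Lemma B.1 with $N=32dL$ shows that $\Theta_\theta$ has budget at most $\theta+O(\log(dL))$.

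The two stages together have budget at most $\theta+C_1\log(dL)$ for a universal constant $C_1$. Choose $\theta=L-C_1\log(dL)$. This is positive when $L\ge C\log d$ and $C$ is large enough.

**Step 4: the volumes.** The support is $\Omega=\Theta_\theta(K)$, and its maximal height is $e^\theta$. Since $e^\theta2^{-n}\le4w/R$, every point of $K$ with $z>z_n$ is mapped into the cap.

Now let $(x,z)\in K$ with $z\le z_n$. If $z\le z_1$, then $P=0$. Otherwise $z_k<z\le z_{k+1}$ for some $1\le k<n$. Then $\beta(x)>z_k$, so (7) shows that no $x_i$ lies in $G_j$ for $2\le j\le k+1$. In both cases, $\partial_sP(x_i,z)=0$ for all $i$, outside a null set. The Jacobian of $\Theta_\theta$ is therefore at most $e^{-(d-1)\theta}e^\theta$ on this part of $K$, and

$$|\Omega\setminus\Sigma_w|\le e^{-(d-2)\theta}|B| .$$

On $\Pi\times[z_{n+1},1]$, the map $\Theta_\theta$ is the dilation by $e^\theta$. By (8),

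$$|\Sigma_w|\ge e^{d\theta}\,2^{-n-1}e^{-4d}|B|\ge\frac{w}{4Re^L}\,e^{d\theta-4d}|B| .$$

Since $d\log L\le d\log d+L$, we have $d\theta=dL-O(\mathcal E)$. This gives both claimed bounds.

**Step 5: smoothness.** Apply Lemma A.2 to the resulting policy and let $\tau\to0$. The smoothed support lies between the images under $\Phi$ of two balls concentric with $B$, whose radii converge to that of $B$. Its maximal height and the two volumes above therefore converge to those of $\Omega$. For small $\tau$, both bounds hold up to a factor $2$, and the budget is still at most $L$. ∎

## Appendix C. Proofs for Section 6

### C.1 Marginals of models with exact scores

**Lemma C.1.** *If $\Lambda_{\rm ex}(q)\le M$, then $q(\{y:y_d\in I\})\le e^M|I|$ for every open interval $I$.*

*Proof.* Let $\ell(t)$ be the integrand in $\Lambda_{\rm ex}(q)$, and let $\rho_t$ be the density of the last coordinate under $q_t$. Both $q_t$ and $\rho_t$ are smooth and positive for $t>0$.

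Whenever $\ell(t)<\infty$, we have $\partial_d^2\log q_t\ge-1-\ell(t)$. Thus $z\mapsto q_t(x,z)e^{(1+\ell(t))z^2/2}$ is log-convex for each $x$. By Hölder's inequality, so is its integral over $x$. Hence

$$(\log\rho_t)''\ge-1-\ell(t).$$

The marginal solves $\partial_t\rho_t=\big(\rho_t\,(z+(\log\rho_t)')\big)'$. Along a solution of $\dot\zeta_t=-\zeta_t-(\log\rho_t)'(\zeta_t)$, it follows that

$$\frac{d}{dt}\log\rho_t(\zeta_t)=1+(\log\rho_t)''(\zeta_t)\ge-\ell(t).$$

A solution started at any point at time $t_0>0$ exists until time $1$. Indeed, $\rho_t(\zeta_t)$ stays bounded below, while $\rho_t(z)\to0$ as $|z|\to\infty$, uniformly for $t\in[t_0,1]$. Therefore

$$\sup\rho_{t_0}\le e^M\sup\rho_1\le\frac{e^M}{\sqrt{2\pi(1-e^{-2})}}\le e^M .$$

Let $t_0\to0$ and use the weak convergence of $q_{t_0}$ to $q$. ∎

### C.2 Proof of Theorem 6.1

Let $C_2$ be the constant in Theorem 5.1, and take $C$ large compared with $C_2$. The hypothesis $2\gamma dL\ge C\mathcal E$ then implies $L\ge C_2\log d$. Apply that theorem with

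$$w=\frac{e^{-M-d}}{dL}\in[e^{-4dL},1].$$

Let $O=\{y:y^*-w<y_d<y^*\}$. The sets $O\cap\Omega$ and $\Sigma_w$ differ by a null set.

**Mass under the fine-tuned model.** Let $\pi$ be feasible with budget at most $M$. No closed ball of radius $w$ centered in $\Sigma_w$ is contained in $\Omega$. Since $\Phi^\pi(B)\subset\Omega$, Lemma A.1 gives

$$\alpha:=p^\pi(O)=p^\pi(\Sigma_w)\le dwe^M= e^{-d}/L .$$

If instead $\Lambda_{\rm ex}(q)\le M$, Lemma C.1 gives $q(O)\le we^M\le e^{-d}$.

**Entropy.** By (2), (4) and Theorem 5.1,

$$\mathcal H(p^\pi)\le\log|B|-dL+C_2\mathcal E+\log2+2\alpha dL\le\log|B|-dL+C_2\mathcal E+2 .$$

On the other hand,

$$\log|\Omega|\ge\log|B|+dL-C_2\mathcal E-M-d-\log(dL),$$

and (2) gives $\mathcal H(p^{pre})\ge\log|B|-dL-2d$. Subtracting proves (a).

**Mass under the ideal iterates.** Let $\gamma'\in[\gamma,1]$. Hölder's inequality gives

$$\int_{\Omega\setminus\Sigma_w}(p^{pre})^{1-\gamma'}\le|\Omega\setminus\Sigma_w|^{\gamma'}\le e^{-\gamma'dL+C_2\mathcal E}|B|^{\gamma'} .$$

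The lower density bound in (2) gives

$$\int_{\Sigma_w}(p^{pre})^{1-\gamma'}\ge|\Sigma_w|\left(\frac{e^{-dL-2d}}{|B|}\right)^{1-\gamma'}\ge w\,e^{\gamma'dL-C_2\mathcal E-2d}|B|^{\gamma'} .$$

The logarithm of the ratio of the second integral to the first is at least

$$2\gamma dL-M-2C_2\mathcal E-3d-\log(dL),$$

which is at least $d$ by the hypothesis on $M$. Hence $p_{\gamma'}(O)\ge1-e^{-d}$, which completes (b). ∎

### C.3 Proof of Theorem 6.2

**Lower bound.** If $M\le2dL-C\mathcal E$, apply Theorem 6.1(a) with $\gamma=1$. Otherwise $(2dL-M)_+\le C\mathcal E$, and it suffices that the gap is nonnegative.

**Upper bound.** Let $\Delta=O(L+\log d)$ be the shift in Theorem 4.1 for $\varepsilon=1/2$. If $M\ge\Delta+\log(2d)$, take $\delta=e^{\Delta-M}$. By Theorem 4.1(a) and (3),

$$\operatorname{Gap}(\pi^{pre},M)\le\log\big(1+2de^{2dL-M+\Delta}\big)+\tfrac12\le(2dL-M)_++O(L+\log d).$$

If $L\le M<\Delta+\log(2d)$, use the pre-trained policy itself. By (2), its gap is at most $2dL+2d\le2dL-M+O(L+d)$.

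For the final assertion, apply Theorem 4.1(a) with accuracy $\varepsilon/2$ and $\delta=\varepsilon e^{-2dL}/(4d)$, and use (3). ∎

### C.4 Proof of Corollary 6.3

Apply Theorem 6.1 with $\gamma=1$, $L=T$ and $M=dT$. When $d$ and $T/\log d$ exceed a large enough constant, the error term $C\mathcal E$ in that theorem is at most $dT/2$. Its hypothesis then holds, and the gap is at least $dT/2$.

Reparametrize the pre-trained policy on $[0,T]$ so that the new time is proportional to $\int_0^t(1+\operatorname{Lip}v_{t'})\,dt'$. The proportionality constant is at least $1/2$, so the new velocity is $2$-Lipschitz at all times. The corresponding score $v-\mathrm{id}$ is $3$-Lipschitz. Finally, any $(d-1)$-Lipschitz score on the same horizon gives a policy of budget at most $dT=M$. ∎
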